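# The Price of Ranking: Tight Regret Bounds for Index Policies in Multi-Agent Combinatorial Bandits with Habituation and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker visits at most $C$ of $m$ agents in each of $n$ periods. Agents habituate to visits and recover when left alone. The COBRAH-SB algorithm of Adams, Boutilier, He, and Mintz (2025) scores each agent separately and visits those with the highest scores. We determine how far a better score can improve this design. Every such index policy has worst-case dynamic regret of order $nC$, even if each score uses the agent's true model, its entire history, and shared randomness. We then also give the scores optimal capacity prices and $o(Cn)$ bits of public communication. For fixed integer $m/C\ge2$, the best worst-case regret becomes asymptotically $n\sqrt{C(1-C/m)/(2\pi)}$, with the constant exact in the limit of long recovery times. The transitions are deterministic and the parameters are known, and a polynomial-time central schedule has regret $O(n\log m)$ on the same instances. Both losses therefore come from scoring agents separately.

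## 1. Introduction

Health outreach, advertising, and retention programs repeatedly choose a few members of a large population to contact. A contact can make the next one less effective, so today's choice changes tomorrow's opportunities. Adams et al. (2025) model this problem as a combinatorial bandit with recovery and habituation (COBRAH). Their semi-bandit algorithm computes an upper confidence bound for each agent from that agent's data and selects the $C$ largest. Its benchmark is an oracle that follows the best action sequence.

The natural way to improve this algorithm is to improve the score, for instance by tightening the confidence bounds, looking ahead, or charging for capacity. We prove limits that apply to all of these changes at once. The main difficulty is that agents can communicate through the ranking. Being selected tells an agent something about the others, and over a long horizon a history-dependent score could use this information to coordinate future visits.

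### 1.1. Application to Community Health Worker Scheduling

Our two constructions correspond to two problems in scheduling community health workers. In the first, a patient can be seen today or on one later date, and the right choice depends on how much other patients need that date. A price for each date solves this problem.

In the second, each patient has several equally good visit routines, which fall on different dates according to a personal work roster. Prices leave every patient indifferent among these routines. The provider must still choose routines that fit together.

### 1.2. Contributions

1. **Without prices, no index improves on the trivial order of regret.** For every $C\ge1$, every index policy has worst-case regret $\Omega(nC)$ on instances whose memory is an absolute constant (Theorem 1).
2. **With prices, we find the exact leading constant.** Independent sampling from the relaxed problem is asymptotically optimal among priced index policies, including those that exchange $o(C)$ bits per period (Theorem 2).
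3. **We bound the coordination that a ranking can create.** Revealing the top $C$ of $m$ independent scores makes them dependent. We show that $O(\log m)$ further bits restore exact independence, whatever the precision of the scores (Proposition 3).

## 2. Literature review

Our results relate to bandits with habituation (Section 2.1), restless bandits (Section 2.2), and communication in resource allocation (Section 2.3).

### 2.1. Bandits with habituation and recovery

Mintz et al. (2020) introduced the single-selection model, Li et al. (2025) analyzed Thompson sampling for it, and Adams et al. (2025) allowed several selections per period. The last paper states a logarithmic regret bound whose coefficient depends on the dimension and gaps of the instance. Its proof compares each selection with the best selection at the current state. We study regret against the optimal sequence on its own trajectory, as that paper defines it, uniformly over instances.

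Myopic selection is known to be suboptimal in related models (Kleinberg and Immorlica 2018, Leqi et al. 2021). For recharging payoffs, Papadigenopoulos et al. (2022) round a linear program to obtain a fraction of about $1-1/\sqrt{2\pi C}$ of the optimum. Our upper bound uses the same idea of independent rounding. The matching lower bound is our contribution.

### 2.2. Index policies for restless bandits

The index of Whittle (1988) can fail to be asymptotically optimal (Weber and Weiss 1990). Index rules are also suboptimal under switching costs (Banks and Sundaram 1994) and for some restless Markov arms (Ortner et al. 2014). Gore and Kalyanakrishnan (2026) rule out optimal learning rates for local indices that are updated only when their arm is played.

Policies built from a relaxation lose $O(\sqrt m)$ per period under various conditions (Brown and Smith 2020, Zhang et al. 2025). The closest lower bound we know is Theorem 4.2 of Yan et al. (2024). It gives a loss of order $\sqrt m$ for policies that track a fluid solution when transitions are random. Our bounds need no transition noise, allow arbitrary dependence on an agent's history, and grow linearly with the horizon.

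### 2.3. Communication in resource allocation

Dobzinski et al. (2014) show that efficient allocation requires interaction, and Hsu et al. (2016) study how indifferences limit coordination by prices. We borrow four techniques:

- partitioning a comparison into rectangles with a small power sum (Chattopadhyay et al. 2019);
- removing side information by a union bound (Nisan et al. 1999);
- using conditional independence to show that a sum remains unpredictable (Woodruff and Zhang 2012);
- rounding basic solutions on recursively halved intervals (Alon and Graur 2020).

## 3. Model description

### 3.1. COBRAH and Dynamic Regret

In COBRAH, agent $i$ has a state that evolves deterministically as $x_{i,t+1}=f_i(\theta_i,x_{i,t},y_{i,t})$, where $y_{i,t}=1$ denotes a visit. A visit has mean reward $g(\theta_i,x_{i,t})$, and reward noise is independent across agents and periods.

A *plan* for an agent is a vector $y\in\{0,1\}^n$. Write $g_{i,t}(y)\in[0,1]$ for the mean reward in period $t$, which depends only on $y_1,\dots,y_{t-1}$, and let $V_i(y)=\sum_t y_tg_{i,t}(y)$. A *schedule* gives each agent a plan $y_i$ subject to $\sum_i y_{i,t}\le C$ for all $t$. The oracle earns $\mathrm{OPT}$, the maximum of $\sum_iV_i(y_i)$ over schedules. The regret of a policy $\pi$ is
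$$R_\pi(n)=\mathrm{OPT}-\mathbb E_\pi\sum_iV_i(y_i).$$

The *relaxation* gives each agent a distribution $\mu_i$ over plans and imposes each capacity constraint only in expectation. Its value is $\mathrm{REL}\ge\mathrm{OPT}$, and its optimal multipliers $\lambda\in\mathbb R_+^n$ are the *prices*.

### 3.2. Index Policies

**Definition 1.** An *index policy* draws a shared random seed independently of the instance. In period $t$, the index of agent $i$ is any real function of $(i,t,m,C,n)$, the seed, the true model of agent $i$, and that agent's past visits and rewards. The policy visits the agents with the $C$ largest positive indices, or all agents with positive indices if there are fewer. Ties follow an order determined by the seed and $t$.

With this tie rule, the class contains COBRAH-SB, combinatorial UCB with or without a sliding window, Thompson sampling with independent priors, and Whittle's policy. Granting access to the true model only strengthens our lower bounds.

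**Definition 2.** In a *priced index policy with $B$ bits*, agent $i$ may also use the prices $\lambda$, its own component $\mu_i$ of the relaxed solution, and a public board. Before each ranking, agents may post bits computed from their information. The seed, period, and board determine who posts next and when posting stops. At most $B$ bits are posted over the horizon.

A free choice among optimal solutions could encode the whole instance in a real number. We therefore use the optimal prices of least Euclidean norm and the optimal $(\mu_i)$ of greatest total entropy.

Even the unpriced class is powerful. Suppose $m>C$ and each agent's model has an $s$-bit description. Let a sender report 1 or 3, a receiver report 2, and $C-1$ others report 4, with all remaining indices negative. This transmits one bit, so after $m^2s$ periods every agent can know the instance. A lower bound that is linear in $n$ must therefore use descriptions that grow with $n$.

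### 3.3. Technical Assumptions

**Assumption 1 (Habituation).** Each $g_{i,t}(y)$ is nonincreasing in every coordinate of $y$.

This assumption says that removing a visit never harms a later visit.

**Assumption 2 (Recovery).** If plans $y,y'$ agree on an interval $I$, then $\sum_{t\in I}|g_{i,t}(y)-g_{i,t}(y')|\le H$.

If $g$ is $L_g$-Lipschitz and the dynamics contract the state space $\mathcal X$ by a factor $L_f<1$, this holds with $H=L_g\operatorname{diam}(\mathcal X)/(1-L_f)$.

### 3.4. Preliminaries

Our examples are *calendar instances of memory $K$*:
$$g_{i,t}(y)=\Big(p_{i,t}-\max_{1\le s\le K}q_{i,t,s}\,y_{t-s}\Big)^+,\qquad p_{i,t},q_{i,t,s}\in[0,1],\tag{1}$$
where $y_t=0$ for $t\le0$. They satisfy Assumptions 1 and 2 with $H=K$.

They also satisfy Assumptions 1–5 of Adams et al. (2025). Let the state consist of the remaining coefficients $(p,q)$, padded with zeros, and the last $K$ actions. It lies in a cube of dimension $O(nK)$. A transition shifts coordinates and inserts the new action, so it is 1-Lipschitz. Formula (1) is a single Lipschitz function of this state. For the observed reward take $2\,\mathrm{Bernoulli}(1/4+g/2)-1/2$, which has mean $g$.

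Besides the inequalities of Fano and Pinsker, we use three standard results.

- **Hausdorff–Young inequality.** For a function $f$ on $\{\pm1\}^D$ with the uniform measure, $(\sum_S|\hat f(S)|^{10})^{1/10}\le\|f\|_{10/9}$.
- **Hoeffding (1956).** If $X$ is a sum of $m$ independent Bernoulli variables and $\phi$ is convex, then $\mathbb E\phi(X)\le\mathbb E\phi(\mathrm{Bin}(m,\mathbb EX/m))$.
- **Mean central limit theorem (Goldstein 2010).** For such an $X$, a standard normal $G$, and a 1-Lipschitz $\phi$, we have $|\mathbb E\phi(X)-\mathbb E\phi(\mathbb EX+G\sqrt{\operatorname{Var}X})|\le1$.

Entropy is measured in bits and denoted by $\operatorname{Ent}$.

## 4. Regret of Index Policies for COBRAH

Section 4.1 treats index policies and Section 4.2 adds prices and communication. We outline the arguments here and give complete proofs in the Electronic Companion.

### 4.1. Indices Without Prices

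#### 4.1.1. The two-date instance

Let $D=3^{10}$. Divide the horizon into $N=\lfloor n/(D+1)\rfloor$ episodes, each with periods $0,\dots,D$. Episode $k$ has data $a_k\in\{\pm1\}^D$ and $b_k\in\{1,\dots,D\}$. There are two groups of $C$ agents.

- Agents in group A do not habituate. They yield $1/2$ in period 0 and $1/2+a_k(j)/4$ in period $j\ge1$.
- Agents in group B yield 1 in period 0. They yield 1 in period $b_k$ unless they were visited in period 0 of that episode.

All other mean rewards, including those of any additional agents, are zero. This is a calendar instance of memory $D$.

Let $y^*$ be the schedule that visits group B in period 0 if $a_k(b_k)=1$, and in period $b_k$ otherwise. It visits group A in every other period of the episode.

#### 4.1.2. Regret

**Theorem 1 (Regret without prices).** There is an absolute constant $c>0$ with the following property. For all $C\ge1$, $m\ge2C$, and $n>3^{10}$, every index policy has
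$$R_\pi(n)\ge c\,nC$$
on some two-date instance.

No policy has regret above $nC$, so the order is tight. The proof rests on two propositions. Call $(i,t)$ an *error* if $t$ lies in an episode and $y_{i,t}\ne y^*_{i,t}$.

**Proposition 1 (Regret per error).** The regret of any schedule is at least $1/16$ times its number of errors.

**Proposition 2 (Repeated comparisons).** Let $a=(a_k)$ and $b=(b_k)$ be independent and uniform. For each $k$, let $I_k(a,b_{<k})$ and $J_k(b,a_{<k})$ be real functions that are never equal. For every $T\subseteq\{1,\dots,N\}$,
$$\mathbb P\big(\operatorname{sign}(J_k-I_k)=a_k(b_k)\text{ for all }k\in T\big)\le0.9^{|T|}.$$

To combine them, we pair an agent from A with an agent from B. Their histories can carry information about future episodes only through their errors. Proposition 2 makes each fixed pattern with few errors exponentially unlikely, and there are too few such patterns to compensate.

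The growth of the state dimension can be removed at a small cost in the exponent.

**Corollary 1.** Suppose agents may have their own 3-Lipschitz reward functions. Fix $d\ge1$ and take $C,m,n$ as in Theorem 1. Every index policy has regret at least $(c/2)Cn^{1-1/d}$ on some instance with linear nonexpansive dynamics and state dimension $2d+3^{10}$.

### 4.2. Indices With Prices

#### 4.2.1. The roster instance

Fix integers $r\ge2$ and $h\ge1$, and let $m=rC$ and $n=rN$. Divide the horizon into $N$ blocks with periods $0,\dots,r-1$. Agent $i$ has a roster $u_i\in\mathbb Z_r^N$. For this agent, period $j$ of block $k$ has *label* $j+u_{i,k}\bmod r$. A label can represent the site where the agent works in that period.

A visit *fails* if the agent had an earlier visit with a different label in the current block or the preceding $h$ blocks. A failed visit has mean reward 0. Every other visit *succeeds* and has mean reward 1. This is a calendar instance of memory $r(h+1)-1$.

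Each agent has at most one success per block, so $\mathrm{REL}\le mN=Cn$. Equality holds when each agent picks a label uniformly and is visited under that label in every block. Thus $\lambda=0$ is optimal.

Any relaxed optimum gives each agent one success per block and no failed visit, so it uses only these constant-label plans. The uniform choice therefore has the greatest entropy. Consequently, $(\lambda,\mu_i)$ tells agent $i$ nothing about the other rosters.

#### 4.2.2. Regret

**Theorem 2 (Regret with prices).** Fix $r\ge2$ and $h\ge1$. Let $m=rC$ and $n=rN$, let $C,N\to\infty$ at arbitrary rates, and put
$$\Gamma=\sqrt{\frac{C(1-C/m)}{2\pi}}.$$

(a) Every priced index policy with $B=o(Cn)$ bits satisfies
$$R_\pi(n)\ge\Big(\frac h{h+1}-o(1)\Big)n\Gamma$$
on some roster instance.

(b) There is a priced index policy with $B=0$ that satisfies
$$R_\pi(n)\le n\,\mathbb E\big(\mathrm{Bin}(m,C/m)-C\big)^+=(1+o(1))\,n\Gamma$$
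on every instance obeying Assumption 1.

The constants meet as $h\to\infty$. The order of the communication limit is also sharp for these instances: $Cn\lceil\log_2r\rceil$ bits suffice to publish all rosters and obtain zero regret.

We prove part (a) through three propositions.

**Proposition 3 (Restoring independence).** Let $I_1,\dots,I_q$ be independent real random variables with finite, pairwise disjoint supports. Let $S$ be the set of positions of the $C$ largest, where $1\le C<q$. There is a function $W$ of $(I_1,\dots,I_q)$ with
$$\operatorname{Ent}(W)\le6\log_2q+5$$
such that every event $\{S=s,W=w\}$ has the form $\bigcap_i\{I_i\in A_i\}$.

Let $\ell_k$ be the number of agents with no success in block $k$, and let $\Lambda=\sum_k\ell_k$. The total reward is $Cn-\Lambda$.

**Proposition 4 (Expected number of misses).** For independent uniform rosters, every policy in Theorem 2(a) has $\mathbb E\Lambda\ge(h/(h+1)-o(1))\,n\Gamma$.

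The idea is that a policy with few misses rarely changes an agent's label, so its visits reveal little about future rosters. Small information alone is not enough, because $O(\log m)$ bits can determine a sum of $m$ terms. Proposition 3 supplies conditional independence as well. The demand for each period then retains its full Gaussian fluctuation.

It remains to show that the oracle avoids this fluctuation. We adapt the recursive rounding of Alon and Graur (2020) for this purpose.

**Proposition 5 (Central scheduling).** Under Assumption 2, an optimal relaxed solution can be converted in polynomial time into a schedule with reward at least
$$\mathrm{REL}-n-Hn(\log_2m+3).$$

For calendar instances of fixed memory $K$, the relaxation is a linear program with $O(mn2^K)$ flow variables, and path decomposition gives the distributions $\mu_i$. Regret $O(n\log m)$ is therefore attainable in polynomial time on both of our families.

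## 5. Managerial Implications and Extensions

1. *Better individual predictions cannot replace information about capacity.* Theorem 1 applies even when each patient's future response is known exactly.
2. *Prices recover most of the loss.* They reduce worst-case regret per period from order $C$ to order $\sqrt C$. With long recovery times, further refinement of the scores cannot improve the leading constant.
3. *The remaining loss calls for pooling calendars.* A central schedule reduces it to order $\log m$ per period.

These conclusions concern the worst case. The constant in Theorem 1 is very small and has not been optimized, and Theorem 2 is asymptotic. The lower bounds use calendars that vary over time. They do not apply to the two-dimensional model fitted by Adams et al. (2025), and we do not treat that paper's nonlinear full-feedback objectives.

## 6. Conclusion

We determined how much a top-$C$ policy for COBRAH can gain from a better index. Its worst-case regret remains of order $nC$ without prices and of order $n\sqrt C$ with them, and we identified the limiting constant in the second case. The best regret with a small public board but no supplied prices remains open.

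---

# Electronic Companion

## EC.1. Proofs of Theoretical Results

In both lower bounds, we draw the instance uniformly from a finite family. We generate reward noise from independent uniform variables and append these to the seed. It suffices to bound the average regret uniformly over fixed seeds.

For a fixed seed, an agent's observed rewards are functions of its own model and visits. Each index then takes finitely many values. We perturb these values, without changing any selection, so that none is zero and different agents never share a value in the same period.

### EC.1.1. Proposition 1

Fix an episode and let $\alpha_t$ be the mean reward of group A. Let $t^*$ be the period in which $y^*$ visits group B, and let $t'$ be the other element of $\{0,b_k\}$. Then $\alpha_{t'}=\alpha_{t^*}+1/4$.

Charge $\alpha_{t^*}+1/16$ for a visit in period $t^*$ and $\alpha_t-1/16$ for a visit in any other period $t$. All charges lie in $[3/16,11/16]$. We compare each agent's reward minus charges with its value under $y^*$.

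- An agent in A loses $1/16$ per error.
- An agent in B that is visited at $t'$ instead of $t^*$ makes two errors and loses $1/8$. Visiting it at both dates, or at neither, is one error and loses at least $3/16$. Each other visit loses at least $3/16$.
- Any additional agent loses at least $3/16$ per visit.

The schedule $y^*$ fills every period, so no schedule pays a greater total charge. Summing over agents and episodes proves the claim. ∎

### EC.1.2. Proposition 2

Let $\gamma=0.9$. A *rectangle* is an event $\{a\in P,\ b\in Q\}$.

**Step 1: one comparison.** Suppose $I(a)\ne J(b)$ for all $a,b$. We claim that every rectangle $R=P\times Q$ can be partitioned into rectangles $R_l$ on which $\operatorname{sign}(J-I)$ is constant, with
$$\sum_l\mathbb P(R_l)^\gamma\le1.35\,\mathbb P(R)^\gamma.\tag{2}$$

We use induction on $|P|$, the case of an empty rectangle being trivial. Let $v$ be a median value attained by $I$ on $P$. Let $P^+$ and $P^-$ be the subsets where $I>v$ and $I<v$, with relative sizes $x_\pm\le1/2$. Split $Q$ in the same way into $Q^\pm$, with relative sizes $z_++z_-=1$.

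The sign is constant on each of the two rectangles $(P\setminus P^\pm)\times Q^\pm$. Apply the induction hypothesis to the two rectangles $P^\pm\times Q^\pm$. The resulting sum, divided by $\mathbb P(R)^\gamma$, is at most
$$\sum_\pm z_\pm^\gamma\big[(1-x_\pm)^\gamma+1.35\,x_\pm^\gamma\big]\le2^{1-\gamma}\cdot2^{-\gamma}\cdot2.35<1.35.$$
Here we used that the bracket is increasing on $[0,1/2]$.

**Step 2: one episode.** Let $p$ and $q$ be nonnegative functions of $a_1$ and $b_1$, and let $f=p^\gamma$. The inequalities of Hölder and Hausdorff–Young give
$$\big|\mathbb E[a_1(b_1)\,p^\gamma q^\gamma]\big|=\Big|\frac1D\sum_{j=1}^D\hat f(\{j\})\,q(j)^\gamma\Big|\le D^{-1/10}(\mathbb Ep\,\mathbb Eq)^\gamma.$$
We have $D^{-1/10}=1/3$, and Jensen's inequality gives $\mathbb E[p^\gamma q^\gamma]\le(\mathbb Ep\,\mathbb Eq)^\gamma$. Since $\mathbf 1\{a_1(b_1)=s\}=(1+s\,a_1(b_1))/2$ for $s=\pm1$,
$$\mathbb E\big[\mathbf 1\{a_1(b_1)=s\}\,p^\gamma q^\gamma\big]\le\tfrac23(\mathbb Ep\,\mathbb Eq)^\gamma.\tag{3}$$

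**Step 3: all episodes.** Let $E_T$ be the event in the proposition. We prove by induction on $N$ that
$$\mathbb P(E_T\cap R)\le0.9^{|T|}\,\mathbb P(R)^\gamma$$
for every rectangle $R=P\times Q$. The case $N=0$ is immediate.

Let $p(a_1)=\mathbb P(a\in P\mid a_1)$ and $q(b_1)=\mathbb P(b\in Q\mid b_1)$. Given $(a_1,b_1)$, the remaining comparisons have the form required by the proposition. The corresponding section of $R$ is a rectangle of probability $p(a_1)q(b_1)$.

If $1\notin T$, the induction hypothesis gives the bound $0.9^{|T|}\mathbb E[p^\gamma q^\gamma]\le0.9^{|T|}\mathbb P(R)^\gamma$.

If $1\in T$, partition $R$ by Step 1 for the comparison of $I_1$ and $J_1$. On each part, $E_T$ requires $a_1(b_1)$ to equal a fixed sign. The induction hypothesis, (3), and (2) give
$$\mathbb P(E_T\cap R)\le0.9^{|T|-1}\cdot\tfrac23\sum_l\mathbb P(R_l)^\gamma\le0.9^{|T|}\,\mathbb P(R)^\gamma.$$
Taking $R$ to be the whole space completes the proof. ∎

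### EC.1.3. Theorem 1

Fix the seed, an agent $i$ in A, and an agent $j$ in B. Record their errors in a binary vector $\mathbf e$ of length $2(D+1)N$. Let $\varepsilon=10^{-3}$ and fix a vector $\mathbf e^0$ with at most $\varepsilon N$ ones. Let $T$ be the set of episodes in whose opening period $\mathbf e^0$ has no error. Then $|T|\ge(1-\varepsilon)N$.

Define $I_k$ as the index that $i$ would report at the start of episode $k$ if its earlier visits were those of $y^*$ modified by $\mathbf e^0$. Its model depends only on $a$, and these visits depend only on $(a_{<k},b_{<k})$. Hence $I_k$ is a function of $(a,b_{<k})$. The corresponding index $J_k$ of agent $j$ is a function of $(b,a_{<k})$.

On the event $\{\mathbf e=\mathbf e^0\}$, these are the actual indices. For $k\in T$, exactly one of the two agents is visited in the opening period, and it is $j$ precisely when $a_k(b_k)=1$. The visited agent has the larger index. Proposition 2 therefore gives
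$$\mathbb P(\mathbf e=\mathbf e^0)\le0.9^{(1-\varepsilon)N}\le e^{-0.1N}.$$

There are at most $(2e(D+1)/\varepsilon)^{\varepsilon N}\le e^{0.02N}$ choices of $\mathbf e^0$. Thus the pair makes more than $\varepsilon N$ errors with probability at least $1-e^{-0.08N}\ge0.07$.

Sum over $C$ disjoint pairs and apply Proposition 1. The average regret is at least $0.07\,\varepsilon NC/16$. Since $N\ge n/(2(D+1))$, the theorem follows. ∎

### EC.1.4. Corollary 1

Let $Q=\lceil n^{1/d}\rceil$ and define the clock
$$\kappa_t=\big(\exp(2\pi\mathrm i\,t/Q^j)\big)_{j=1}^d\in\mathbb C^d,$$
which evolves by a linear isometry. For distinct $s,t\in\{1,\dots,n\}$, take the least $j$ such that $Q^j$ does not divide $t-s$. Coordinate $j$ shows that $\|\kappa_t-\kappa_s\|\ge2\sin(\pi/Q)\ge4/Q$.

Each coefficient in (1), divided by $Q$, is therefore a 1-Lipschitz function of $\kappa_t$. Extend it to a 1-Lipschitz function on the closed unit polydisc with values in $[0,1]$. With the clock and the last $D$ actions as the state, formula (1) becomes a 3-Lipschitz reward function. It realizes the two-date instance with all mean rewards divided by $Q$.

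An index policy for the scaled instances can be simulated on the original ones, because each agent can compute its scaled model and generate its rewards from the seed. Theorem 1 gives regret at least $cnC/Q\ge(c/2)Cn^{1-1/d}$. ∎

### EC.1.5. Proposition 3

Let $F(v)=q^{-1}\sum_i\mathbb P(I_i\le v)$ and $U_i=F(I_i)\in(0,1]$. The $U_i$ are independent and distinct, and they have the same order as the $I_i$. For every possible value $x$ of any $U_j$, the definition of $F$ gives
$$\sum_i\mathbb P(x<U_i\le x+\delta)\le q\delta.$$
By independence, the probability that some two of the $U_i$ are within $\delta$ of each other is at most $q^2\delta$.

Consider the dyadic subintervals of $(0,1]$ that are open on the left. Let $J$ be the smallest one containing both $\max_{i\notin S}U_i$ and $\min_{i\in S}U_i$. These two numbers lie in its lower half $J^-$ and its upper half $J^+$, respectively. Let $i^\pm$ be the least $i$ with $U_i\in J^\pm$, and set $W=(J,i^-,i^+)$.

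For $|s|=C$, the event $\{S=s,\ W=(J,i^-,i^+)\}$ occurs exactly when both of the following hold:

- $U_i$ exceeds the midpoint of $J$ for $i\in s$ and does not exceed it for $i\notin s$.
- For each sign, $U_{i^\pm}\in J^\pm$ and $U_i\notin J^\pm$ for all $i<i^\pm$.

Each of these conditions concerns a single variable, so the event has the required product form.

Write $|J|=2^{-L}$. Then $\mathbb P(L\ge k)\le q^22^{-k}$, so $\mathbb EL\le2\log_2q+2$. The interval $J$ has a prefix-free description of $2L+1$ bits. Hence
$$\operatorname{Ent}(W)\le2\,\mathbb EL+1+2\log_2q\le6\log_2q+5.\qquad∎$$

### EC.1.6. Proposition 4

Fix the seed. We may assume $\mathbb E\Lambda\le n\sqrt C$, since otherwise the claim holds. All $o(1)$ terms below are uniform over policies and seeds.

**Step 1: misses are caused by uneven demand.** Let $\sigma_{i,k}$ be the label of the last visit to agent $i$ before block $k$, or 0 if there was none. Let $X_{k,j}$ count the agents $i$ for which period $j$ of block $k$ has label $\sigma_{i,k}$. Thus $\sum_jX_{k,j}=m=rC$.

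For $k>h$, let $Z_k$ count the successes in block $k$ by agents that had no visit in the preceding $h$ blocks. Any other agent can succeed only under label $\sigma_{i,k}$. The block therefore has at most $\sum_j\min\{C,X_{k,j}\}+Z_k$ successes, which gives
$$\ell_k+Z_k\ge\sum_j(C-X_{k,j})^+.$$

Each success counted by some $Z_k$ is immediately preceded by $h$ misses of the same agent. These sets of misses are disjoint, so $h\sum_{k>h}Z_k\le\Lambda$. It follows that
$$\Big(1+\frac1h\Big)\Lambda\ge\sum_{k>h}\sum_j(C-X_{k,j})^+.\tag{4}$$

**Step 2: a record that preserves independence.** Add $C$ fictitious agents with distinct constant positive indices, smaller than every positive index of a real agent. The policy now selects exactly the top $C$ of $m+C$ agents. The set $S_t$ of selected real agents determines the entire selected set.

We build a record of the process. In each period, append the board posts and then a pair $(S_t,W_t)$ defined below. At the end of block $k$, append the column $u_{\cdot,k}=(u_{i,k})_i$.

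We maintain the invariant that the rosters consistent with the record form a product set $\prod_i\mathcal U_i$. Given the record, the rosters are then independent.

The record determines all earlier visits. Therefore each new posted bit restricts only its author's roster, and each current index is a function of that agent's roster alone. Apply Proposition 3 to the conditional law of the indices to define $W_t$. Appending $(S_t,W_t)$ preserves the invariant, and so does appending a column.

**Step 3: the record reveals little in advance.** Let $\mathcal F_k$ be the record through block $k$. Let $L_{i,k}\subseteq\mathbb Z_r$ be the set of labels under which agent $i$ is visited in block $k$.

Call an agent *regular* in a block if it has exactly one visit and that visit succeeds. Block $k$ has at most $m$ visits and exactly $m-\ell_k$ successes. Hence it has at most $\ell_k$ failed visits and at most $2\ell_k$ irregular agents.

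An agent that is regular in blocks $k-1$ and $k$ has $L_{i,k}=L_{i,k-1}$. The average of $\mathbb P(L_{i,k}\ne L_{i,k-1})$ over $i$ and $k\ge2$ is thus at most
$$\frac{4\,\mathbb E\Lambda}{m(N-1)}\le\frac8{\sqrt C}.$$

Let $\mathbf S_k$ list the selected sets in block $k$. Given $u_{\cdot,k}$, it is determined by $(L_{i,k})_i$. Let $\eta$ be the binary entropy function. For large $C$, Fano's inequality and concavity give
$$\sum_k\operatorname{Ent}(\mathbf S_k\mid u_{\cdot,k},\mathcal F_{k-1})\le mr+mN\Big(\eta\big(8/\sqrt C\big)+\frac{8r}{\sqrt C}\Big)=o(mN).\tag{5}$$

The complete record determines the rosters and is determined by them, so its entropy is $mN\log_2r$. We expand this entropy by the chain rule.

- The posts in each period are prefix-free given the past, so they contribute at most $B=o(mN)$ in total.
- The variables $W_t$ contribute at most $n(6\log_2(m+C)+5)=o(mN)$.
- For the remaining entries of block $k$, drop the conditioning on that block's posts and variables $W_t$. Their contribution is then at most
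$$\operatorname{Ent}(u_{\cdot,k}\mid\mathcal F_{k-1})+\operatorname{Ent}(\mathbf S_k\mid u_{\cdot,k},\mathcal F_{k-1}).$$

Together with (5), these bounds give
$$\sum_k\sum_i\operatorname{Ent}(u_{i,k}\mid\mathcal F_{k-1})\ge mN(\log_2r-\varepsilon),\qquad\varepsilon=o(1).$$

Let $\tau_k$ be the average over $i$ of the total variation distance between the law of $u_{i,k}$ given $\mathcal F_{k-1}$ and the uniform law. The inequalities of Pinsker and Jensen give $N^{-1}\sum_k\mathbb E\tau_k\le\sqrt\varepsilon$, and hence
$$\frac1N\sum_k\mathbb E\sqrt{\tau_k}\le\varepsilon^{1/4}.\tag{6}$$

**Step 4: demand retains its variance.** Condition on $\mathcal F_{k-1}$, which fixes every $\sigma_{i,k}$. By Step 2, each $X_{k,j}$ is a sum of independent Bernoulli variables. Write its conditional mean as $C-\delta_j$ and its conditional variance as $v_j$. Then $\sum_j\delta_j=0$.

The function $p(1-p)$ is 1-Lipschitz on $[0,1]$, so $v_j\ge C(1-1/r)-m\tau_k$. Consequently,
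$$\sqrt{v_j}\ge\sqrt{C(1-1/r)}-\sqrt{m\tau_k}.$$
Apply the mean central limit theorem to each $X_{k,j}$, and then use subadditivity of the positive part with one common standard normal $G$:
$$\begin{aligned}
\sum_j\mathbb E\big[(C-X_{k,j})^+\mid\mathcal F_{k-1}\big]
&\ge\sum_j\mathbb E_G\big(\delta_j+G\sqrt{v_j}\big)^+-r\\
&\ge\frac1{\sqrt{2\pi}}\sum_j\sqrt{v_j}-r\\
&\ge r\big(\Gamma-\sqrt{m\tau_k}-1\big).
\end{aligned}$$
Substituting in (4) and using (6), we obtain
$$\Big(1+\frac1h\Big)\mathbb E\Lambda\ge r(N-h)\Gamma-n\sqrt m\,\varepsilon^{1/4}-n=(1-o(1))\,n\Gamma.\qquad∎$$

### EC.1.7. Proposition 5

The *credit* of a plan $y$ for agent $i$ on an interval $I$ is $\sum_{t\in I}y_tg_{i,t}(y)$. We define a recursive procedure whose input is an interval $I$, a set $U$ of agents, and a distribution over plans for each of them. It starts with the whole horizon, all agents, and the relaxed optimum.

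1. Keeping each distribution within its current support, maximize the total expected credit on $I$. Require that the expected number of visits does not increase in any period of $I$.
2. Take a basic optimal solution. There are $|U|+|I|$ constraints besides nonnegativity, so at most $|I|$ agents still mix two or more plans. Every other agent follows its single plan throughout $I$.
3. If $|I|>1$, split $I$ as evenly as possible. Recurse on both parts with the agents that still mix and their new distributions.
4. If $I=\{t\}$, the remaining mixing agent, if any, follows a plan in its support with the smallest $y_t$.

No step increases the expected number of visits in a period, so the final schedule is feasible. Only Step 4 can reduce the total credit, and it does so by at most 1 per period. The final credit is at least $\mathrm{REL}-n$.

Each agent's final plan consists of pieces of its original plans. Its reward on the first piece equals the credit. By Assumption 2, its reward on every later piece is at least the credit minus $H$.

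Each agent passed to Step 3 creates one additional piece. At depth $e$, this happens at most $\min\{n,2^em\}$ times, and only when $2^e<n$. Depths with $2^em\le n$ contribute at most $2n$ pieces in total. There are at most $\log_2m+1$ other depths. The number of additional pieces is therefore at most $n(\log_2m+3)$, which proves the reward bound. The procedure solves fewer than $2n$ linear programs, each of size polynomial in the input. ∎

### EC.1.8. Theorem 2

**(a)** On every roster instance, Proposition 5 gives $\mathrm{OPT}\ge Cn-O(n\log C)$, with a constant depending only on $r$ and $h$. The policy earns $Cn-\Lambda$. By Proposition 4, its average regret is at least
$$\Big(\frac h{h+1}-o(1)\Big)n\Gamma-O(n\log C).$$
Since $\log C=o(\Gamma)$, some roster instance attains the claimed bound.

**(b)** Each agent independently samples a plan from $\mu_i$. It reports $+1$ when that plan calls for a visit and $-1$ otherwise. The sampled plans have expected total value $\mathrm{REL}\ge\mathrm{OPT}$.

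The ranking can only delete visits from these plans. By Assumption 1, each deletion loses at most 1. The number of requests in a period is a sum of $m$ independent Bernoulli variables with mean at most $C$. By Hoeffding's comparison and monotonicity in the success probability, the expected number of deletions in that period is at most $\mathbb E(\mathrm{Bin}(m,C/m)-C)^+$. The mean central limit theorem shows that this quantity differs from $\Gamma$ by at most 1. Summing over periods completes the proof. ∎
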